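\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lap}{\textsc{Lap}\textsubscript{2}}

\begin{document}

\title{Laplace DP-SGD under $\ell_2$ Clipping:\\ Exact Moments and Sharp Gaussian Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Lap{} method of Mohammady et al.\ runs DP-SGD with $\ell_2$ clipping at level $C$ and independent Laplace noise of scale $b$ on each of $n$ coordinates. Its accountant is a sum of coordinate-wise moments. This sum diverges with $n$, and it can also understate the privacy loss, because all coordinates share one sampling event.

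We replace it with two sharp results. First, we determine the moments accountant exactly, for every dimension, sampling rate and real order. The flat gradient is the worst case. Second, with $\rho=C/b$, we prove that the best dimension-free Gaussian differential privacy parameter of the underlying Laplace mechanism is
\[
\max\bigl\{\rho,\ -2\Phi^{-1}\bigl(\tfrac12e^{-\rho/2}\bigr)\bigr\}.
\]
The two terms cross at $\rho_*\approx1.195$. Below $\rho_*$, replacing $\ell_1$ clipping by $\ell_2$ clipping leaves this parameter unchanged. Above $\rho_*$, the worst-case $(\epsilon,\delta)$ curve of Laplace DP-SGD over all dimensions equals that of Gaussian DP-SGD with noise multiplier $b/C$, for every sampling rate and number of steps.
\end{abstract}

\section{Introduction}

A trained model can reveal its training records, and DP-SGD~\cite{abadi} is the standard way to limit this leakage. It clips each sampled gradient and perturbs the sum, usually with Gaussian noise. Laplace noise is classically calibrated to the $\ell_1$ norm, which costs a factor $\sqrt n$ on an $\ell_2$-clipped gradient in $\mathbb R^n$.

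Mohammady et al.~\cite{lap2} proposed \Lap{} to avoid this cost. Their main theorem treats the coordinates as separate subsampled mechanisms, and bounds the sum of their moments using a vector that weakly majorizes every clipped gradient. Two difficulties remain. The majorizing vector has squared norm of order $C^2\log n$, so the bound is not dimension-free. Moreover, a record enters all coordinates or none, so the sum is not the moments accountant of the mechanism.

General tools do give valid dimension-free bounds. Put $\rho=C/b$. Concentrated differential privacy~\cite{bs} shows that the R\'enyi divergences of the Laplace mechanism are at most those of a Gaussian shift by $\rho$. This does not transfer the Gaussian $(\epsilon,\delta)$ curve, on which tight accountants rely. For that we need Gaussian differential privacy (GDP)~\cite{drs}. Composing the optimal one-dimensional GDP guarantees gives the dimension-free parameter $\sqrt{\pi/2}\,\rho$, while the central limit theorem gives the lower bound $\rho$.

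We close this gap for every $\rho$. The key observation is that a Gaussian mechanism combined with one Laplace coordinate is dominated by the Gaussian mechanism with the same total variation distance. Absorbing the coordinates from smallest to largest then reduces the problem to a scalar recursion.

Our contributions are as follows.
\begin{enumerate}
\item We show that the formula of~\cite[Theorem III.7]{lap2} is not an upper bound on the moments accountant, for every $n\ge2$ and every sampling rate in $(0,1)$ (Proposition~\ref{prop:fail}).
\item We find the exact moments accountant in every dimension and at every real order (Theorem~\ref{thm:maf}).
\item We find the optimal dimension-free GDP parameter. For $\rho\ge\rho_*$ this gives the exact dimension-free $(\epsilon,\delta)$ curve of a whole training run (Theorem~\ref{thm:main}, the main result).
\end{enumerate}

\section{Preliminaries}

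We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $Z$ for a standard normal variable.

\subsection{Differential Privacy}

For a pair of distributions $\cE=(P,Q)$ and $\gamma>0$, let $H_\gamma(\cE)=\sup_S\,(Q(S)-\gamma P(S))$. The privacy loss is $\ell=\log(dQ/dP)$. Datasets are adjacent if one is obtained from the other by adding a record. A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ for its output laws on any adjacent datasets, in either order.

Write $\cE\preceq\cE'$ if $H_\gamma(\cE)\le H_\gamma(\cE')$ for all $\gamma>0$. For $m\ge0$, $x\in\mathbb R^n$ and $\zeta\in(0,1]$, define
\[
\cG_m=\bigl(\mathcal N(0,1),\mathcal N(m,1)\bigr),\qquad
\cL_x=\bigl(\mathrm{Lap}(1)^n,\ x+\mathrm{Lap}(1)^n\bigr),\qquad
\cE^\zeta=\bigl(P,(1-\zeta)P+\zeta Q\bigr).
\]
A mechanism is $m$-GDP if all its pairs are $\preceq\cG_m$. We use four standard facts~\cite{drs,zdw}.
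\begin{itemize}
\item[(F1)] $\cE\preceq\cE'$ if and only if one randomized map sends the two laws of $\cE'$ to those of $\cE$ (Blackwell's theorem). Hence $\preceq$ is preserved by products, by swapping the two laws, and by $\cE\mapsto\cE^\zeta$.
\item[(F2)] $\cG_m$ increases with $m$, and $\cG_m\otimes\cG_{m'}$ is equivalent to $\cG_{\sqrt{m^2+m'^2}}$.
\item[(F3)] If $(P,Q)\preceq\cG_m$ and $(Q,R)\preceq\cG_{m'}$, then $(P,R)\preceq\cG_{m+m'}$.
\item[(F4)] If in each of $T$ adaptive steps the conditional output laws form a pair $\preceq\cE$ for every history, then the transcript laws form a pair $\preceq\cE^{\otimes T}$.
\end{itemize}

\subsection{Deep Learning with Differential Privacy}\label{sec:model}

Each of the $T$ steps of Laplace DP-SGD samples every record independently with probability $\zeta$. It releases the sum of the sampled clipped gradients plus $\mathrm{Lap}(b)^n$ noise. A clipped gradient may be any function of the record and the earlier outputs with $\ell_2$ norm at most $C$. Throughout, $\rho=C/b>0$.

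\smallskip\noindent\textbf{Accounting functions.} For real $\lambda>0$, the moments accountant of one step is
\[
\alpha_n(\lambda)=\sup\,\log\E_P\bigl[(dQ/dP)^{\lambda+1}\bigr].
\]
The supremum is over gradient functions, histories and ordered adjacent datasets, with $(P,Q)$ the output laws. Let $\delta_n(\epsilon)$ be the least $\delta$ such that the $T$-step transcript is $(\epsilon,\delta)$-DP for all gradient functions. For Gaussian DP-SGD with noise multiplier $1/m$, the corresponding curve $\delta^G_m(\epsilon)$ is the larger of the values of $H_{e^\epsilon}$ on $(\cG_m^\zeta)^{\otimes T}$ and on its swap~\cite{zdw}.

\smallskip\noindent\textbf{Reduction to one shift.} Condition on the history and on which common records are sampled. After translation and scaling, one step is the pair $\cL_x^\zeta$ or its swap, where $bx$ is the gradient of the extra record and $\|x\|_2\le\rho$. Both $H_\gamma$ and $\E_P(dQ/dP)^{\lambda+1}$ are jointly convex, so averaging over the common records cannot increase them. Conversely, if the common records have zero gradient and the extra record has constant gradient $bx$, the transcript pair is exactly $(\cL_x^\zeta)^{\otimes T}$. The signs and order of the $x_i$ are immaterial.

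\section{Problem Statement}

With $(P,Q)=\cL_x$, put $A_\lambda(x)=\E_P(1-\zeta+\zeta e^{\ell})^{\lambda+1}$. For integer $\lambda$, the binomial theorem and the one-dimensional formula of~\cite{mironov} give
\begin{equation}\label{eq:A}
A_\lambda(x)=\sum_{\eta=0}^{\lambda+1}\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta\prod_{i=1}^nF(|x_i|,\eta),
\qquad F(u,\eta)=\frac{\eta e^{(\eta-1)u}+(\eta-1)e^{-\eta u}}{2\eta-1}.
\end{equation}
The accountant of~\cite[Theorem III.7]{lap2} is
\[
B_n(\lambda)=\sum_{i=1}^n\log A_\lambda(v_i),\qquad v_i=\rho\bigl(\sqrt i-\sqrt{i-1}\bigr).
\]
It is derived as a bound on $\sum_i\log A_\lambda(x_i)$ and then used as a bound on $\alpha_n(\lambda)$. The second step is not valid.

\begin{proposition}[Limits of Coordinate-wise Accounting]\label{prop:fail}
Let $0<\zeta<1$. For every $n\ge2$, we have $B_n(\lambda)<\alpha_n(\lambda)$ for all large $\lambda$. For a fixed integer $\lambda\ge1$, we have $B_n(\lambda)\sim\frac18\lambda(\lambda+1)\zeta^2\rho^2\log n$ as $n\to\infty$.
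\end{proposition}

\begin{proof}
The essential supremum of $\ell$ is $\|x\|_1$. So $\lambda^{-1}\log A_\lambda(x)\to\log f(\|x\|_1)$, where $f(u)=1-\zeta+\zeta e^u$. For $u,v>0$,
\[
f(u+v)-f(u)f(v)=\zeta(1-\zeta)(e^u-1)(e^v-1)>0.
\]
The flat vector of norm $\rho$ has $\|x\|_1=\rho\sqrt n=\sum_iv_i$, which proves the first claim. The second follows from $\log A_\lambda(u)=\frac12\lambda(\lambda+1)\zeta^2u^2+O(u^3)$ and $v_i^2\sim\rho^2/(4i)$.
\end{proof}

Small orders are affected too. For $n=4$, $\rho=2$ and $\zeta=0.01$, formula~\eqref{eq:A} gives $\log A_1(1,1,1,1)\approx1.09\cdot10^{-3}$, whereas $B_4(1)\approx5.13\cdot10^{-4}$.

\begin{center}
\fbox{\parbox{0.85\linewidth}{\textbf{Problem.} What is the worst-case privacy loss of Laplace DP-SGD over the ball $\|x\|_2\le\rho$? What is the smallest Gaussian shift that dominates the Laplace mechanism on this ball in all dimensions?}}
\end{center}

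\subsection{The Exact Moments Accountant of \Lap}

Majorization does identify the worst case, once it is applied to the joint moment and to the squared coordinates. Appendix~\ref{app:schur} contains the proof.

\begin{theorem}[Schur-Concavity in the Squares]\label{thm:schur}
For every real $\lambda>0$ and $\zeta\in(0,1]$, the function $A_\lambda(x)$ is strictly increasing in each $|x_i|$. It also strictly increases when two unequal squares $x_i^2,x_j^2$ move toward each other with their sum fixed.
\end{theorem}

Appendix~\ref{app:maf} handles the other order of the two datasets and deduces the following.

\begin{theorem}[Exact Moments Accountant]\label{thm:maf}
For every $n\ge1$, $\zeta\in(0,1]$ and real $\lambda>0$,
\[
\alpha_n(\lambda)=\log A_\lambda\bigl(\rho/\sqrt n,\dots,\rho/\sqrt n\bigr).
\]
In particular, for integer $\lambda$,
\begin{equation}\label{eq:exact}
\alpha_n(\lambda)=\log\sum_{\eta=0}^{\lambda+1}\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta\,F\bigl(\rho/\sqrt n,\eta\bigr)^n .
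\end{equation}
As $n\to\infty$, $\alpha_n(\lambda)$ strictly increases to the Gaussian value $\log\E(1-\zeta+\zeta e^{\rho Z-\rho^2/2})^{\lambda+1}$.
\end{theorem}

\subsection{Sharp Gaussian Domination}

For $H_\gamma$ the flat vector is not always the worst. When $\rho$ is small, a single coordinate has total variation distance about $\rho/2$, while the Gaussian limit has only about $\rho/\sqrt{2\pi}$. To compare these two cases, define the mutually inverse functions
\[
g(m)=-2\log\bigl(2\Phi(-m/2)\bigr),\qquad \mu(r)=-2\Phi^{-1}\bigl(\tfrac12e^{-r/2}\bigr).
\]
The pairs $\cL_r$ and $\cG_{\mu(r)}$ have the same total variation distance. By Lemma~\ref{lem:env}, $\mu$ has a unique positive fixed point $\rho_*\in(1.19,1.2)$, and $\mu(r)>r$ exactly when $0<r<\rho_*$.

The next lemma absorbs one coordinate into a Gaussian. It is proved in Appendix~\ref{app:absorb}.

\begin{lemma}[Absorbing One Coordinate]\label{lem:absorb}
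For $m,x\ge0$, define $\Psi=\Psi(m,x)$ by
\begin{equation}\label{eq:Psi}
2\Phi(-\Psi/2)=e^{-m^2/8}\,\E\,e^{-\max(m|Z|,\,x)/2}.
\end{equation}
Then $\cG_m\otimes\cL_x\preceq\cG_{\Psi(m,x)}$. The function $\Psi$ is increasing in both arguments, $\Psi(m,0)=m$, $\Psi(0,x)=\mu(x)$, and $\Psi(m,x)^2\le m^2+\mu(x)^2$.
\end{lemma}

The first coordinates absorbed can raise $m^2$ by more than their squares. Later ones raise it by less. The next lemma, proved in Appendix~\ref{app:chain}, shows that the excess is gone when the norm reaches $\rho_*$. Put
\[
\beta(r)=\frac{r(\rho_*-r)}{2+r}.
\]

\begin{lemma}[Absorbing All Coordinates]\label{lem:chain}
Let $0<x_1\le\dots\le x_n$ and $r_j=(x_1^2+\dots+x_j^2)^{1/2}$, and suppose $r_n\le\rho_*$. Set $m_0=0$ and $m_j=\Psi(m_{j-1},x_j)$. Then for $1\le j\le n$,
\begin{equation}\label{eq:inv}
m_j\le\mu(r_j)\qquad\text{and}\qquad m_j^2\le r_j^2+x_j\beta(r_j).
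\end{equation}
\end{lemma}

A scaling argument covers larger norms and gives the main theorem (Appendix~\ref{app:main}).

\begin{theorem}[Sharp Gaussian Domination of Laplace DP-SGD]\label{thm:main}
Let $\mu_*(\rho)=\max\{\rho,\mu(\rho)\}$.
\begin{enumerate}
\item[(a)] For every $n$ and every $x\in\mathbb R^n$ with $\|x\|_2\le\rho$, we have $\cL_x\preceq\cG_{\mu_*(\rho)}$. No smaller parameter works for all $n$ and all such $x$.
\item[(b)] For all $T\ge1$, $\zeta\in(0,1]$ and $\epsilon\ge0$,
\[
\delta^G_{\rho}(\epsilon)\le\sup_n\delta_n(\epsilon)\le\delta^G_{\mu_*(\rho)}(\epsilon).
\]
\item[(c)] The identity $\sup_n\delta_n(\epsilon)=\delta^G_\rho(\epsilon)$ holds for all $T,\zeta,\epsilon$ if and only if $\rho\ge\rho_*$.
\end{enumerate}
\end{theorem}

\section{Analysis and Framework}

\subsection{Privacy Accounting: \Lap{} vs Gaussian}

\textbf{(1) Below the threshold, $\ell_2$ clipping is free under GDP.} For $\rho\le\rho_*$, the optimal parameter is attained at $x=(\rho,0,\dots,0)$, which lies in the $\ell_1$ ball of radius $\rho$. So the $\ell_1$ and $\ell_2$ balls give the same GDP parameter in every dimension.

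\textbf{(2) Above the threshold, Laplace noise costs exactly twice the variance.} If $b/C\le1/\rho_*\approx0.837$, Laplace noise of variance $2b^2$ has the same dimension-free privacy curve as Gaussian noise of variance $b^2$. For the moments accountant, Theorem~\ref{thm:maf} gives the same conclusion for every $b/C$.

Table~\ref{tab} compares Theorem~\ref{thm:main} with coordinate-wise GDP composition. The latter gives $(\sum_i\mu(|x_i|)^2)^{1/2}$, whose supremum over all dimensions is $\sqrt{\pi/2}\,\rho$.

\begin{table}[h]
\centering
\caption{Dimension-free GDP parameter of the Laplace mechanism with $\ell_2$ sensitivity $C$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\rho=C/b$ & 0.3 & 0.6 & 1 & 1.2 & 2\\
\midrule
Coordinate-wise composition & 0.376 & 0.752 & 1.253 & 1.504 & 2.507\\
Theorem~\ref{thm:main} (optimal) & 0.351 & 0.662 & 1.030 & 1.200 & 2.000\\
\bottomrule
\end{tabular}
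\end{table}

\subsection{Optimal Parameter Selection}

By Theorem~\ref{thm:main}(a), the least scale that makes the unsampled mechanism $m$-GDP in all dimensions is
\[
b=\frac{C}{\min\{m,\,g(m)\}}.
\]
To calibrate a training run, one can compute a noise multiplier $\sigma$ with any valid accountant for Poisson-sampled Gaussian DP-SGD, and use this $b$ with $m=1/\sigma$. Theorem~\ref{thm:main}(b) then gives the same $(\epsilon,\delta)$ guarantee. One can also insert~\eqref{eq:exact} into the usual moments tail bound~\cite{abadi} and keep the smaller of the two scales. The sum~\eqref{eq:exact} has $\lambda+2$ terms, whatever the size of the model.

\section{Related Work}

\noindent\textbf{Laplace noise under $\ell_2$ sensitivity.} The closest work is~\cite{lap2}, which posed the problem and introduced majorization into it. Andersson et al.~\cite{elders} use advanced composition to obtain $\epsilon=\rho^2/2+\rho\sqrt{2\log(1/\delta)}$, without subsampling and for $b$ above the $\ell_1$ sensitivity. The bound $F(u,\eta)\le e^{\eta(\eta-1)u^2/2}$ for $\eta\ge1$ follows from Bun and Steinke~\cite{bs}, and Harrison and Manurangsi~\cite{hm} replace $u^2/2$ by the optimal $u+e^{-u}-1$. With the subsampling formula in~\cite{steinke}, these results already bound $\alpha_n$ by its Gaussian limit at integer orders. Theorem~\ref{thm:maf} gives the exact value for each $n$ and each real order. Rose and Oprea~\cite{ro} identify worst-case Laplace shifts on $\ell_1$ and $\ell_\infty$ balls.

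\smallskip\noindent\textbf{Gaussian differential privacy.} The one-dimensional Laplace profile appears in~\cite{bbg}. Kim et al.~\cite{kim} calibrate Laplace noise optimally to GDP under $\ell_1$ sensitivity and for contingency tables, so the case $n=1$ of our problem is known. Chen, Pandey and Awan~\cite{cpa} give the optimal generic conversion from concentrated DP to GDP. Applied to the parameter $\rho^2/2$, it yields at least $\sqrt{\pi/2}\,\rho$. Gaussian limits of composed privacy losses are well known~\cite{sommer,drs}. Theorem~\ref{thm:main} determines when the limit is an upper bound, with no error term, in every finite dimension.

\smallskip\noindent\textbf{Techniques.} The proof of Theorem~\ref{thm:schur} adapts Eaton's argument for Rademacher sums~\cite{eaton}. The comparison of the two orders of adjacency is due to Mironov, Talwar and Zhang~\cite{mtz}; we include a short proof. Lemma~\ref{lem:absorb} uses a classical sign-change argument~\cite{karlin}.

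\section{Conclusion}

We determined the moments accountant of $\ell_2$-clipped Laplace DP-SGD in every dimension, and the dimension-free GDP parameter of its base mechanism at every noise level. For $C/b\ge\rho_*$, its dimension-free $(\epsilon,\delta)$ curve is exactly the Gaussian one. For $C/b<\rho_*$, we place this curve between two Gaussian curves but do not determine it. The exact $(\epsilon,\delta)$ curve in a fixed dimension also remains open.

\appendices
\section{Omitted Proofs}

Auxiliary symbols are local to each proof. For a pair with positive densities $p,q$, let $\nu$ be the image of the measure with density $\sqrt{pq}$ under $\ell=\log(q/p)$. Then $\E_Pf(\ell)=\int e^{-l/2}f(l)\,d\nu(l)$, and taking a product of pairs convolves their measures.

For $\cG_m$ the measure is $\nu^G_m=e^{-m^2/8}\mathcal N(0,m^2)$. For $\cL_x$ with scalar $x\ge0$, we have $\ell(o)=|o|-|o-x|$, which gives
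\begin{equation}\label{eq:nu}
\nu_x=e^{-x/2}\Bigl[\tfrac12\delta_{-x}+\tfrac12\delta_x+\tfrac14\mathbf 1_{[-x,x]}(l)\,dl\Bigr].
\end{equation}
Here $\delta_{\pm x}$ are point masses. All these measures are symmetric about $0$.

\subsection{Proof of Theorem~\ref{thm:schur}}\label{app:schur}

\begin{proof}
Let $U,U'$ be uniform on $[-1,1]$ and let $S$ be a uniform sign, all independent. For smooth $f$, differentiating~\eqref{eq:nu} gives
\begin{equation}\label{eq:der}
\frac{d}{dx}\int f\,d\nu_x=e^{-x/2}\Bigl[\frac{f'(x)-f'(-x)}2-\frac18\int_{-x}^xf\Bigr]=xe^{-x/2}\,\E\bigl(f''-\tfrac14f\bigr)(xU).
\end{equation}
Take all $x_i\ge0$. Then $A_\lambda=\int f\,d(\nu_{x_1}*\dots*\nu_{x_n})$ with $f(l)=e^{-l/2}(1-\zeta+\zeta e^l)^{\lambda+1}$, and
\[
\psi(l):=f''(l)-\tfrac14f(l)=\lambda(\lambda+1)\zeta^2e^{3l/2}(1-\zeta+\zeta e^l)^{\lambda-1}>0.
\]
So $A_\lambda$ is strictly increasing in each coordinate. With $p=\zeta e^l/(1-\zeta+\zeta e^l)\in(0,1]$,
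\[
\psi''/\psi=\bigl(\tfrac32+(\lambda-1)p\bigr)^2+(\lambda-1)p(1-p)\ge\tfrac14-\tfrac14=0.
\]
Thus $\psi$ is convex.

Fix two coordinates with values $0<x<y$. Let $\tilde\psi$ be the convolution of $\psi$ with the measures of the other coordinates; it is positive and convex. By~\eqref{eq:nu} and~\eqref{eq:der},
\[
e^{(x+y)/2}\Bigl(\frac{\partial_xA_\lambda}x-\frac{\partial_yA_\lambda}y\Bigr)
=\E\tilde\psi(xU+yS)-\E\tilde\psi(yU+xS)+\frac{y-x}2\,\E\tilde\psi(xU+yU').
\]
The variable $|xU+yS|$ is uniform on $[y-x,y+x]$. The law of $|yU+xS|$ is a mixture of this law and the uniform law on $[0,y-x]$. Both sums are symmetric, and the even part of $\tilde\psi$ is nondecreasing on $[0,\infty)$. So the first expectation is at least the second, and the right side is positive. This proves the claim for $x>0$, and continuity extends it to $x=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:maf}}\label{app:maf}

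\begin{proof}
Let $(P,Q)=\cL_x$ and $R=(1-\zeta)P+\zeta Q$. We first show that
\[
\E_R(dP/dR)^{\lambda+1}\le\E_P(dR/dP)^{\lambda+1}=A_\lambda(x).
\]
Since $\nu$ is symmetric, $|\ell|$ has the same law under $P$, $Q$ and $R$. We may therefore condition on $|\ell|$. The value $0$ contributes equally to both sides. Given a positive value, the sign of $\ell$ has law $(p,1-p)$ under $P$ and $(p',1-p')$ under $R$, where $1-p\le p'<p$.

Put $a=\log(p/p')$ and $a'=\log((1-p')/(1-p))$. Since $p'(1-p')\ge p(1-p)$, we have $a'\ge a>0$. Conditionally, the right side minus the left side equals
\[
(p-p')\bigl(\chi(a')-\chi(a)\bigr),\qquad\chi(u)=\frac{\sinh((\lambda+\frac12)u)}{\sinh(u/2)}.
\]
This is nonnegative because $\chi$ increases on $(0,\infty)$.

The reduction in Section~\ref{sec:model} now gives $\alpha_n(\lambda)=\max_{\|x\|_2\le\rho}\log A_\lambda(x)$. By Theorem~\ref{thm:schur}, the maximum is attained only when all $|x_i|=\rho/\sqrt n$. Appending a zero coordinate shows that $\alpha_n<\alpha_{n+1}$.

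Finally, apply~\eqref{eq:der} to $f(l)=e^{(\eta-1/2)l}$. For the flat vector and each real $\eta$,
\begin{equation}\label{eq:clt}
\E_Pe^{\eta\ell}=\Bigl(1+\frac{\eta(\eta-1)\rho^2}{2n}+O(n^{-3/2})\Bigr)^n\longrightarrow e^{\eta(\eta-1)\rho^2/2}.
\end{equation}
So $\ell$ converges in law to $\rho Z-\rho^2/2$, with each exponential moment bounded in $n$. Uniform integrability gives the limit of $\alpha_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}

\begin{proof}
For a pair $\cE$ define
\[
h_\cE(t)=\int\min\bigl(e^{t/2}p,\,e^{-t/2}q\bigr)=\int e^{-|t-l|/2}\,d\nu(l).
\]
Since $H_{e^t}(\cE)=1-e^{t/2}h_\cE(t)$, the relation $\cE\preceq\cE'$ means $h_\cE\ge h_{\cE'}$. Integrating~\eqref{eq:nu} gives $h_{\cL_x}(t)=e^{-\max(|t|,x)/2}$. Also $h_{\cG_m}(0)=2\Phi(-m/2)$. Hence~\eqref{eq:Psi} says that $h_{\cG_\Psi}(0)=h_{\cG_m\otimes\cL_x}(0)$. The monotonicity and boundary values of $\Psi$ follow from~\eqref{eq:Psi}.

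Let $x>0$, $\sigma^2=\Psi^2-m^2$ and $d=h_{\cL_x}-h_{\cG_\sigma}$. We must show that $d*\nu_m^G\ge0$, and we know that it vanishes at $0$.

The function $h_{\cG_\sigma}$ is even and log-concave, so it is nonincreasing on $[0,\infty)$. It is also at most $e^{-|t|/2}$. Thus $d$ is even, nondecreasing on $[0,x]$, and nonnegative on $[x,\infty)$. If $m=0$, then $d(0)=0$ and so $d\ge0$.

If $m>0$, choose $l_0\in[0,x]$ with $d\le0$ on $|l|<l_0$ and $d\ge0$ on $|l|>l_0$. Then $(d*\nu^G_m)(t)$ is a positive multiple of
\[
\int d(l)e^{-l^2/(2m^2)}\cosh(tl/m^2)\,dl\ \ge\ \cosh(tl_0/m^2)\int d(l)e^{-l^2/(2m^2)}\,dl=0 .
\]
This proves the domination.

The case $m=0$ and (F1) give $\cG_m\otimes\cL_x\preceq\cG_m\otimes\cG_{\mu(x)}$. Comparing $h$ at $0$ yields $\Psi^2\le m^2+\mu(x)^2$.
\end{proof}

We record two consequences of~\eqref{eq:Psi} for $m>0$. Let $J(q)=\int_0^qe^{-u^2/2}du$ and $K(q)=\E(|Z|-q)_+$. Differentiating in $x$ and integrating back gives
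\begin{equation}\label{eq:int}
\int_m^{\Psi(m,x)}e^{-(s^2-m^2)/8}\,ds=\int_0^xe^{-u/2}J(u/m)\,du .
\end{equation}
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
g(\Psi(m,x))\le x+\tfrac14m^2+mK(x/m).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We need two estimates. The first brackets $\mu^2$ by rational functions. Put
\[
N(r)=r^2+r\beta(r)=\frac{(2+\rho_*)r^2}{2+r},
\]
and note that $N(r)/r$ is increasing.

\begin{lemma}\label{lem:env}
The ratio $\mu(r)/r$ strictly decreases from $\sqrt{\pi/2}$, and equals $1$ at a unique $\rho_*\in(1.19,1.2)$. For $0<r\le\rho_*$,
\[
r^2+\sqrt{2/3}\;r\beta(r)\le\mu(r)^2\le N(r).
\]
\end{lemma}

\begin{proof}
The normal hazard rate $\Lambda(t)=\phi(t)/\Phi(-t)$ is strictly increasing and convex~\cite{sampford}, and $g'(m)=\Lambda(m/2)$. So
\[
y(m):=g(m)/m=\int_0^1\Lambda(sm/2)\,ds
\]
is strictly increasing and convex, with $y(0)=\sqrt{2/\pi}$ and $y'(0)=1/(2\pi)$. The values
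\[
2\Phi(-0.595)>0.5518>e^{-0.595},\qquad 2\Phi(-0.6)<0.5486<e^{-0.6}
\]
give $y(1.19)<1<y(1.2)$. This proves the first statement. Now let $m=\mu(r)\in[r,\rho_*]$, so that $y=y(m)=r/m$.

\emph{Upper bound.} We need $W(y):=(2+\rho_*)y^2-my-2\ge0$. The polynomial $W$ increases on $[1/2,\infty)$. Let $d=\rho_*-m$. Since $\Lambda(0.6)<1.2151$, we have $y'(\rho_*)=(\Lambda(\rho_*/2)-1)/\rho_*<0.181$. If $d\le0.75$, the tangent at $\rho_*$ gives
\[
W(y)\ge W(1-0.181d)=d\bigl[1-0.181(4+\rho_*)\bigr]-0.181d^2\bigl[1-0.181(2+\rho_*)\bigr]\ge d(0.0588-0.077d)\ge0.
\]
Otherwise $m<0.45$, and the tangent at $0$ gives
\[
W(y)\ge W(0.797+0.159m)\ge0.026-0.079m^2>0.
\]

\emph{Lower bound.} Write $m=(1+c)r$, where $0\le c<0.26$. The chord of $y$ over $[0,\rho_*]$ has slope above $1/6$, so $1/(1+c)=y\le1-(\rho_*-m)/6$. Rearranging,
\[
\rho_*-r\le c\bigl(6-\rho_*+(2+c)r\bigr)\le c(4.81+2.26r).
\]
Therefore
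\[
m^2-r^2\ge2cr^2\ge\frac{r^2(\rho_*-r)}{2.405+1.13r}\ge\sqrt{2/3}\;\frac{r^2(\rho_*-r)}{2+r}.\qedhere
\]
\end{proof}

The second estimate bounds one step when the new coordinate is not too large.

\begin{lemma}\label{lem:step}
If $0<x\le1$ and $x^2\le1.8m^2$, then
\[
\Psi(m,x)^2\le m^2+\frac{x^2}k,\qquad k=1+0.318x-\frac{x^2}{6m^2+2x^2}.
\]
\end{lemma}

\begin{proof}
Fix $m$. Put $\theta=0.318$ and
\[
q=\frac xm,\qquad u=\theta x,\qquad a=1+u,\qquad t=\frac ua,\qquad \kappa=\frac{q^2}{6+2q^2}\le\frac3{16}.
\]
Then $k=a-\kappa$ and $q^2=6\kappa/(1-2\kappa)$.

\emph{Reduction.} Let $M(x)=(m^2+x^2/k)^{1/2}$. The hypotheses persist when $x$ decreases, and $M(0)=m$. By~\eqref{eq:int}, it thus suffices to prove
\begin{equation}\label{eq:super}
e^{-x^2/(8k)}M'(x)\ge e^{-x/2}J(q).
\end{equation}
Since $x\,d\kappa/dx=2\kappa(1-2\kappa)$, we have
\[
M'(x)=\frac{q\,(1+u/2-2\kappa^2)}{k^{3/2}(k+q^2)^{1/2}}.
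\]

Next, $J(q)\le q/(1+q^2/6)$ for $q^2\le2$. Indeed, with $v=q^2/6$, the derivatives of the two sides are $e^{-3v}$ and $(1-v)/(1+v)^2$. The function $3v+\log(1-v)-2\log(1+v)$ vanishes at $0$ and has derivative $v(1-3v)/(1-v^2)\ge0$.

So~\eqref{eq:super} follows once we show that
\[
\Gamma:=2\log\bigl(1+\tfrac u2-2\kappa^2\bigr)+2\log\bigl(1+\tfrac{q^2}6\bigr)-3\log k-\log(k+q^2)+x-\frac{x^2}{4k}\ge0.
\]
We prove $\Gamma\ge\Gamma_0(x)\ge0$, where $\Gamma_0(x)=2\log(1+u/2)-4\log a+x-x^2/(4a)$.

\emph{Proof that $\Gamma_0\ge0$.} On $[0,1]$,
\[
\Gamma_0''=-\frac{2\theta^2}{(1+a)^2}+\frac{4\theta^2}{a^2}-\frac1{2a^3}\le\frac{3.5\,\theta^2a-0.5}{a^3}<0.
\]
Also $\Gamma_0(0)=0$ and $\Gamma_0(1)=2\log1.159-4\log1.318+1-1/5.272>0.0009$. Concavity gives the claim.

\emph{Proof that $\Gamma\ge\Gamma_0$.} We have the identities
\[
1+\frac{q^2}6=\frac{1-\kappa}{1-2\kappa},\qquad
\frac ka=(1-\kappa)\Bigl(1+\frac{t\kappa}{1-\kappa}\Bigr),\qquad
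\frac{k+q^2}a=\frac{(1+\kappa)(1+2\kappa)}{1-2\kappa}\,(1-t\kappa\omega),
\]
where $\omega=\frac8{1+2\kappa}-\frac3{1+\kappa}$. Hence
\[
\Gamma-\Gamma_0=2\log\Bigl(1-\frac{2\kappa^2}{1+u/2}\Bigr)-\log\bigl((1-\kappa^2)(1-4\kappa^2)\bigr)
-3\log\Bigl(1+\frac{t\kappa}{1-\kappa}\Bigr)-\log(1-t\kappa\omega)-\frac{t\kappa x}{4\theta k}.
\]
The first term is at least $2\log(1-2\kappa^2)+2t\kappa^2$, because $\log$ has slope at least $1$ on $(0,1]$ and $u/(1+u/2)\ge t$. Moreover,
\[
(1-\kappa^2)(1-4\kappa^2)=(1-2\kappa^2)^2-\kappa^2\le(1-2\kappa^2)^2e^{-\kappa^2}.
\]
So the first two terms sum to at least $(1+2t)\kappa^2\ge6t\kappa^2$, using $t\le1/4$. Also $x/k\le1/(13/16+\theta)$, which gives $x/(4\theta k)<0.7$. Applying $\log(1+v)\le v$ to the other two terms, we obtain
\[
\Gamma-\Gamma_0\ge t\kappa\Bigl[6\kappa+\frac8{1+2\kappa}-\frac6{1-\kappa^2}-0.7\Bigr].
\]
The bracket decreases on $[0,3/16]$, since $16/(1+2\kappa)^2>6$ there. At $\kappa=3/16$ it exceeds $0.02$.
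\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use induction on $j$. For $j=1$ we have $m_1=\mu(x_1)$, and Lemma~\ref{lem:env} gives~\eqref{eq:inv}. For $j\ge2$, write $r=r_{j-1}$, $x=x_j$ and $R=r_j\le\rho_*<1.2$. Since $x_{j-1}\le\min(x,r)$, the induction hypothesis gives
\[
m_j\le\Psi(m,x),\qquad\text{where }m^2:=r^2+\min(x,r)\,\beta(r).
\]

\medskip\noindent\emph{Case 1: $x\ge\sqrt2\,r$.} Here $m^2=N(r)\le3.2r^2/(2+r)$, so $x/m>1.1$.

The function $K(q)=2\int_q^\infty\Phi(-u)\,du$ is log-concave, hence so is $q^3K(q)$. From $\phi(1.4)=0.149727\ldots$ and $\Phi(-1.4)=0.080756\ldots$, its value at $1.4$ is below $0.2013$ and its logarithmic derivative there lies in $(-0.06,0)$. So for $q\ge1.1$,
\[
q^3K(q)\le0.2013\,e^{0.018}<0.205.
\]
By~\eqref{eq:jensen}, $g(m_j)\le x+m^2/4+0.205\,m^4/x^3$. We claim that
\begin{equation}\label{eq:big}
\frac{m^2}4+\frac{0.205\,m^4}{x^3}\le\frac{(R-x)(2+R)}{3.2}.
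\end{equation}
Put $t=r/R\le1/\sqrt3$. Then
\[
R-x=\frac{r^2}{R+x},\qquad R+x\le2R\Bigl(1-\frac{t^2}4\Bigr),\qquad
\frac{r^2(R+x)}{x^3}=t^2\Bigl(\frac{R^3}{x^3}+\frac{R^2}{x^2}\Bigr)\le3.34\,t^2 .
\]
Insert the bound on $m^2$ into~\eqref{eq:big} and multiply by $3.2(2+r)^2/(R-x)$. It then suffices to show that
\[
p(t):=(2+R)(2+tR)^2-5.12R\Bigl(1-\frac{t^2}4\Bigr)(2+tR)-22.5t^2\ge0 .
\]
On $[0,1/\sqrt3]$ we have $p''(t)=2R^2(2+R)+5.12R(1+1.5tR)-45<0$. At the endpoints,
\[
p(0)=8-6.24R>0,\qquad p(1/\sqrt3)\ge0.5-0.77R+0.26R^2+0.33R^3.
\]
The cubic is positive for $R\le0.6$, because $0.77\cdot0.6<0.5$. For $R\ge0.6$ it is at least $0.5-0.77R+0.45R^2$, which has negative discriminant. This proves~\eqref{eq:big}.

Therefore
\[
L:=g(m_j)\le x+(R-x)\frac{2+R}{2+\rho_*}\le R,
\]
so $m_j=\mu(L)\le\mu(R)$. By Lemma~\ref{lem:env} and the monotonicity of $N(r)/r$,
\[
m_j^2\le N(L)\le L\,\frac{N(R)}R\le x\,\frac{N(R)}R+(R-x)R=R^2+x\beta(R).
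\]

\medskip\noindent\emph{Case 2: $x<\sqrt2\,r$.} Now $x\le\sqrt{2/3}\,R<1$. By the lower bound in Lemma~\ref{lem:env}, the second inequality of~\eqref{eq:inv} implies the first. So we prove only the second. Put
\[
z=\frac xr,\qquad w=\frac Rr=\sqrt{1+z^2},\qquad s=R+r<2.4,\qquad \xi=\frac xs=\frac z{1+w}<0.52.
\]
Since $r\le\rho_*/w$ and $\rho_*>1.19$,
\begin{equation}\label{eq:om}
\omega:=\frac{\beta(r)}r=\frac{\rho_*-r}{2+r}\ge\frac{1.19\,(w-1)}{2w+1.19}.
\end{equation}
As $w-1=z^2/(1+w)$, this gives $\omega\ge0.122\min(z,1)^2$. Hence $m^2\ge r^2\bigl(1+0.122\min(z,1)^3\bigr)$. In particular $x^2\le1.8m^2$, and Lemma~\ref{lem:step} applies with
\[
k=1+\xi y,\qquad y=0.318s-\tau,\qquad\tau=\frac{xs}{6m^2+2x^2}.
\]

\emph{Reduction.} We must show that $m^2+x^2/k\le R^2+x\beta(R)$. We have $R-r=x^2/s$ and
\[
\beta(r)-\beta(R)=(R-r)\Bigl(1-\frac{2(2+\rho_*)}{(2+r)(2+R)}\Bigr).
\]
After division by $x^3/s$, the goal becomes
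\[
\frac y{1+\xi y}+\frac{(z-1)_+(1+w)\,\omega}{z^3}\ge1-\frac{2(2+\rho_*)}{(2+r)(2+R)}.
\]
By~\eqref{eq:om} and $w\le\sqrt3$, the second term on the left is at least
\[
B:=0.255\,(1-1/z)_+\in[0,0.075].
\]
Since $(2+r)(2+R)\le(4+s)^2/4$, the right side is at most
\[
Y(s):=1-\frac{25.52}{(4+s)^2}.
\]

\emph{The bound $\tau\le0.288+B$.} If $z\le1$, then
\[
\tau\le\frac{2.415z}{6+2z^2+0.73z^3}\le\frac{2.415}{8.73}<0.288,
\]
because the middle expression increases on $[0,1]$.

If $1\le z\le\sqrt2$, then $\tau\le z(1+w)/(6.73+2z^2)$, and $1+w\le1.647+0.768z$ by convexity. It follows that
\[
(0.288+B)(6.73+2z^2)-z(1+w)\ge3.654-2.157z+0.318z^2-\frac{1.717}z.
\]
The right side is concave on $[1,\sqrt2]$ and exceeds $0.02$ at both endpoints. This proves the bound.

\emph{Conclusion.} We now have
\[
y+B\ge y_0:=0.318s-0.288,\qquad y\ge0.318s-0.363.
\]
Let $f(y)=y/(1+0.52y)$. On $[-0.363,\infty)$ this function is increasing and at most $y/(1+\xi y)$. It remains to show that $f(y)+B\ge Y(s)$.

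Suppose first that $y\ge0$. Since $f'\le1$ on $[0,\infty)$, we have $f(y)+B\ge f(y+B)\ge f(y_0)$. Expanding,
\[
(4+s)^2(1+0.52y_0)\bigl(f(y_0)-Y(s)\bigr)\ge3.486-2.444s+0.082s^2+0.152s^3 .
\]
This cubic is convex for $s\ge0$. Its tangent at $s=2$ is $0.142-0.292(s-2)$, which is positive for $s\le2.4$.

Suppose now that $y<0$. Then $f(y)\ge5y/4$, so
\[
f(y)+B\ge y_0+\tfrac14(0.318s-0.363)=0.3975s-0.37875.
\]
The concave function $Y$ lies below its tangent at $s=1$, which is $0.40832s-0.42912$. For $s\le2.4$ this line lies below $0.3975s-0.37875$. The induction is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:scale}
If $m\ge0$, $0<x\le\rho_*$ and $1\le c\le2$, then $\Psi(cm,cx)\le c\,\Psi(m,x)$.
\end{lemma}

\begin{proof}
For $m=0$ this holds because $\mu(r)/r$ decreases. Let $m>0$, and put $D(u)=\Psi(m,u)^2-m^2$ for $0\le u\le x$. By Lemmas~\ref{lem:absorb} and~\ref{lem:env},
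\[
D(u)\le N(u)\le\rho_*u\le4u/3.
\]
Hence $(c^2-1)D(u)/8\le(c-1)u/2$. By~\eqref{eq:int}, $\partial_u\Psi(m,u)=e^{D(u)/8-u/2}J(u/m)$. Substituting $s=c\Psi(m,u)$ gives
\begin{align*}
\int_{cm}^{c\Psi(m,x)}e^{-(s^2-c^2m^2)/8}\,ds
&=c\int_0^xe^{-(c^2-1)D(u)/8-u/2}J(u/m)\,du\\
&\ge c\int_0^xe^{-cu/2}J(u/m)\,du=\int_0^{cx}e^{-u/2}J\Bigl(\frac u{cm}\Bigr)du.
\end{align*}
Comparing with~\eqref{eq:int} at $(cm,cx)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Since $\mu_*$ is increasing, we may assume $\|x\|_2=\rho$. Drop the zero coordinates and arrange that $0<x_1\le\dots\le x_n$. Let $m_j(x)$ be given by the recursion of Lemma~\ref{lem:chain}. Lemma~\ref{lem:absorb} and (F1) give $\cL_x\preceq\cG_{m_n(x)}$, whatever the norm of $x$.

If $\rho\le\rho_*$, then $m_n(x)\le\mu(\rho)$ by Lemma~\ref{lem:chain}.

If $\rho=c\rho_*$ with $1\le c\le2$, then Lemma~\ref{lem:scale} and the monotonicity of $\Psi$ give $m_j(x)\le c\,m_j(x/c)$ by induction on $j$. Hence $m_n(x)\le c\,\mu(\rho_*)=\rho$.

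Finally, (F3) and translation invariance show that $\cL_x\preceq\cG_{\|x\|_2}$ implies $\cL_{2x}\preceq\cG_{2\|x\|_2}$. Repeated doubling covers all $\rho\ge\rho_*$.

For optimality, compare total variation distances, which equal $H_1=1-\E_P\min(e^\ell,1)$. The vector $(\rho,0,\dots,0)$ has the same distance as $\cG_{\mu(\rho)}$. By~\eqref{eq:clt}, the distances of the flat vectors converge to that of $\cG_\rho$. So every valid parameter is at least $\mu_*(\rho)$.

(b) By (a), (F1) and the reduction in Section~\ref{sec:model}, each step is $\preceq\cG^\zeta_{\mu_*(\rho)}$ for every history, when the smaller dataset is listed first. Fact (F4) gives the upper bound in this order, and swapping gives it in the other.

For the lower bound, use the transcript pair $(\cL_x^\zeta)^{\otimes T}$ with $x$ flat. Its likelihood ratio is $W=\prod_{t=1}^T(1-\zeta+\zeta e^{\ell_t})$, with independent $\ell_t$. By~\eqref{eq:clt}, $W$ converges in law to the likelihood ratio of $(\cG_\rho^\zeta)^{\otimes T}$. The values of $H_\gamma$ in the two orders are $1-\E_P\min(W,\gamma)$ and $1-\E_P\min(1,\gamma W)$. Both integrands are bounded and continuous in $W$, so both values converge to their Gaussian counterparts.

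(c) If $\rho\ge\rho_*$, then $\mu_*(\rho)=\rho$ and the two bounds in (b) coincide. If $\rho<\rho_*$, take $T=1$, $\epsilon=0$ and $n=1$. Then
\[
\delta_1(0)\ge\zeta\bigl(1-2\Phi(-\mu(\rho)/2)\bigr)>\zeta\bigl(1-2\Phi(-\rho/2)\bigr)=\delta^G_\rho(0).\qedhere
\]
\end{proof}

\end{document}
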